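# A Distribution-Free Guarantee for High-Accuracy Matrix Completion using Robust Covariance Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that predicts the entries of any bounded low-rank matrix to high accuracy along any observation pattern, provided that the columns are matched to the pattern in random order. On a $d\times n$ matrix of rank $r$, the expected number of entries predicted with error above $\Delta$ is at most $2rn+O\big(rd\log(n+d)\log\frac{n+d}{\Delta}\big)$. This is optimal up to logarithmic factors. Earlier efficient methods restrict the matrix or the pattern, or have bounds polynomial in $1/\Delta$. We assume no incoherence, condition number, genericity, moment bound or spectral gap. The analysis rests on a pointwise inequality that compares a robust covariance update on the observed coordinates with an M-estimator of the complete data. A variant needs no knowledge of the rank and tolerates any fraction of outlying columns.

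## 1 Introduction

We study the problem of predicting the missing entries of a low-rank matrix. The classical theory achieves exact recovery under two hypotheses: the matrix is incoherent, and its entries are sampled uniformly [CR09]. The optimal sample size in that model is now known [Har26, YCT+26]. Neither hypothesis is under the control of the analyst, and much work has gone into removing them. Efficient methods fall into two groups.

Methods in the first group reach accuracy $\Delta$ at a cost polylogarithmic in $1/\Delta$, but keep a form of at least one hypothesis. Kelner, Li, Liu, Sidford and Tian [KLL+23] complete most rows and columns of an arbitrary low-rank matrix under uniform sampling. For incoherent matrices, uniform sampling can be replaced by a pattern with suitable spectral properties [BJ14, LMSH23], or by one that contains a uniform sample [CG18, KLL+24]. For arbitrary patterns, Chen, Xi and Yu [CXY24] treat additive and rank-one matrices. In higher rank, combinatorial conditions guarantee that a generic matrix is determined by its observed entries [PBN16, GJJV25], but they do not provide an efficient completion algorithm.

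Methods in the second group allow any bounded low-rank matrix and any pattern. They predict test entries that are sampled like the training entries, or they predict online [SS05, HKS12, HPP16]. Their bounds come from matrix norms or margins and grow polynomially in $1/\Delta$, typically like $r(n+d)/\Delta^2$. Such a bound exceeds the size of the matrix once $\Delta$ is below about $\min(n,d)^{-1/2}$.

This leaves a basic question. *Can an efficient algorithm reach high accuracy from about $r(n+d)$ entries when both the matrix and the pattern are arbitrary?* We show that it can, as long as the two are aligned by a random permutation of the columns. This model includes every fixed matrix whose column masks are i.i.d. from an unknown distribution. It also includes every fixed pattern applied to i.i.d. columns from an unknown bounded distribution on a subspace. Our predictions need not form a low-rank matrix, so the hardness of finding a low-rank completion [HMRW14] does not apply.

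The main obstacle is that a few columns can dominate the covariance in some directions, and this can recur at every scale. With complete data, one normalizes the columns by radial isotropy or Tyler's estimator [HM13, Zha16]. With missing data, a column's weight must be computed from its observed part. The weight then depends on the mask, so the reweighted observations need not be marginals of any single distribution. We show that, for a monotone M-estimator, this discrepancy always has a favorable sign.

### 1.1 Contributions

Our main contribution is **Algorithm 1**, which makes $2rn+\tilde O(rd)$ mistakes in expectation (**Theorem 2**). Another setting of its parameters gives $rn+\tilde O(r^4d)$, whose leading constant is optimal as $\Delta\to0$ (**Proposition 3**). In the batch setting, $\tilde O(r(n+d)/\varepsilon)$ samples give error rate $\varepsilon$ under arbitrary unknown sampling probabilities (**Corollary 4**).

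We then relax the model. The algorithm adapts to an unknown rank among arbitrarily many outlying columns (**Theorem 5**). It also tolerates bounded dependence between a column and its mask (**Theorem 6**). For integer matrices of constant rank, a separate short argument removes the random order altogether (**Theorem 7**).

**Notation:** We write $N=n+d$ and $\Lambda=\log N\cdot\log(N/\Delta)$, where $0<\Delta\le1$. The notation $\tilde O$ hides $\Lambda$, and $C$ is an absolute constant that may change between lines. We use $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $u_+=\max(u,0)$. The norm $\|\cdot\|$ is Euclidean or spectral. Index sets in subscripts select subvectors and submatrices. Running times count real arithmetic operations, with a symmetric $d\times d$ eigendecomposition charged $O(d^3)$.

## 2 Background on Covariance Estimation

We recall the three standard tools used in the algorithm and its analysis.

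### 2.1 Linear Prediction from a Covariance

For $\Sigma\succ0$, a set $I\subset[d]$ and $i\notin I$, define

$$
\hat x_\Sigma(i\mid I)=\Sigma_{iI}\Sigma_{II}^{-1}x_I,\qquad
v_\Sigma(i\mid I)=\Sigma_{ii}-\Sigma_{iI}\Sigma_{II}^{-1}\Sigma_{Ii}.
$$

These are the Gaussian conditional mean and variance. We need only two algebraic facts about them. First, $x_i-\hat x_\Sigma(i\mid I)=u^\top x$ for a vector $u$ with $u^\top\Sigma u=v_\Sigma(i\mid I)$. Second, adding $i$ to $I$ multiplies $\det\Sigma_{II}$ by $v_\Sigma(i\mid I)$.

### 2.2 M-Estimators of Scatter

For $L\ge1$, Huber's weight is $w(q)=\min(1,L/q)$, with $w(0)=1$. Put

$$
\varphi(q)=q\,w(q)=\min(q,L).
$$

A regularized M-estimator of scatter solves

$$
\Sigma^*=\lambda\mathbf I+\mathbb E\big[w(x^\top\Sigma^{*-1}x)\,xx^\top\big];
$$

see [Mar76, OT14]. Monotonicity of $\varphi$ is Maronna's classical condition. Robust scatter estimators for incomplete data appear in [Lit88, FJ10], where they are studied under elliptical-type models.

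### 2.3 The LogDet Divergence

For a fixed $\Sigma^*\succ0$, let

$$
\Phi(\Sigma)=\operatorname{tr}(\Sigma^{-1}\Sigma^*)-\log\det(\Sigma^{-1}\Sigma^*)-d\ \ge 0.
$$

Log-determinant potentials are standard in online matrix learning [DKJ+07, Chr14]. Each eigenvalue $a$ of $\Sigma^{-1}\Sigma^*$ contributes $a-\log a-1\ge\max(0,a/2-1)$ to $\Phi$. Hence

$$
\Sigma^*\preceq 2\big(\Phi(\Sigma)+1\big)\,\Sigma. \tag{1}
$$

## 3 Theoretical Results

We first state the online model and the algorithm (§3.1). We then give the main guarantee and its extensions (§3.2).

### 3.1 Problem Setup

An unknown matrix $M\in[-1,1]^{d\times n}$ is presented column by column as $x_1,\dots,x_n$. Round $t$ has a *mask* $O_t$, which is an ordered list of distinct row indices. For each $i\in O_t$ in turn, the learner predicts $x_t(i)$ and then sees its value. Entries outside the mask are never shown.

A *mistake* is a prediction with error greater than $\Delta$. We write $K_t$ for the number of mistakes in round $t$. Let $\mathcal F_t$ describe the first $t-1$ rounds together with $O_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

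**Assumption 1 (Random order).** Given $\mathcal F_t$, the column $x_t$ is uniform among the columns not yet presented.

The masks may therefore be chosen by an adversary who knows $M$ and all earlier rounds. The adversary only lacks knowledge of which column comes next.

The algorithm takes a slack $\gamma\in[1/N,1]$ and positive integer thresholds $s_1,s_2,\dots$. It keeps one covariance matrix at each *level* $\ell=1,\dots,J$, where $J=\lfloor\log_2n\rfloor$. For sufficiently large absolute constants $C_0,C_1$, set

$$
R=2d,\quad \tau=(\Delta/N)^{C_0},\quad \nu=R(\tau/R)^{8/\gamma},\quad L_\ell=2^\ell,\quad n_\ell=C_1\gamma^{-2}L_\ell\log N .
$$

We write $w_\ell,\varphi_\ell$ for the functions of §2.2 with $L=L_\ell$. The analysis also uses

$$
\lambda=\gamma\nu/16,\qquad \sigma=\sqrt{\gamma\lambda/8}=(\Delta/N)^{O(1/\gamma)}.
$$

> **Algorithm 1: Completion by robust covariance updates**
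>
> Initialize $\Sigma_\ell=R\,\mathbf I_d$ for every $\ell\le J$. In round $t$, call level $\ell$ *active* if $n-t+1\ge n_\ell$, and set $I_\ell=\emptyset$.
>
> **Prediction.** For each $i\in O_t$ in order:
>
> 1. Call an active level *confident* if $v_{\Sigma_\ell}(i\mid I_\ell)\le\tau$.
> 2. Predict $\hat x_{\Sigma_\ell}(i\mid I_\ell)$ using the highest confident level. Predict $0$ if there is none.
> 3. Read $x_t(i)$. Add $i$ to $I_\ell$ for every active level that was not confident.
>
> **Update.** For each active level with $|I_\ell|>s_\ell$:
>
> 4. Diagonalize $(\Sigma_\ell)_{I_\ell I_\ell}$ in an orthonormal basis. Form a matrix $P$ with one row $a^{-1/2}u^\top$ for each eigenpair $(a,u)$ with $a\ge\nu$, padded by zeros outside $I_\ell$.
> 5. Set $z=Px_t$ and $H=w_\ell(\|z\|^2)\,zz^\top-\mathbf I$.
> 6. Replace $\Sigma_\ell$ by $\big(\Sigma_\ell^{-1}-\frac{\gamma}{24L_\ell}P^\top HP\big)^{-1}$. Then lower every eigenvalue above $R$ to $R$.

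The update reads only observed entries. It is a clipped, precision-matrix variant of online EM [CM09]. The total running time is $O(nd^3\log N)$.

### 3.2 Main Findings of the Analysis

We compare each level with an M-estimator $\Sigma^*$ of the complete columns, which the algorithm never computes. The following inequality makes the comparison possible.

**Lemma 1 (Exchange of weights).** *Let $\Sigma^*\succ0$, let $x\in\mathbb R^d$, and let $P$ be any matrix with $d$ columns. Put $z=Px$, $S=P\Sigma^*P^\top$, $q=\|z\|^2$ and $q^*=x^\top\Sigma^{*-1}x$. Then*

$$
w(q)\,\big(z^\top Sz-q\big)\ \ge\ w(q^*)\,q-\varphi(q^*)+\big(\varphi(q)-2\varphi(q^*)\big)_+ .
$$

*Proof.* See Appendix A.1. ∎

The weight on the left depends on the mask, while the weight on the right does not. We can therefore average the right side using the fixed-point equation of $\Sigma^*$. It follows that $\Phi$ falls in expectation whenever a level is unsure about more than $r$ coordinates.

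Level $\ell$ is reliable on all but an $O(r/L_\ell)$ fraction of the columns, and its cost of learning is proportional to $L_\ell$. These two factors cancel when the levels are combined.

#### 3.2.1 Completion along an Arbitrary Pattern

**Theorem 2 (Mistake bound).** *Suppose Assumption 1 holds and every column of $M$ is within Euclidean distance $\sigma$ of one subspace of dimension at most $r$, where $1\le r\le d$. Fix an integer $s\ge r$. Run Algorithm 1 with all $s_\ell=s$ and $\gamma=1-r/(s+1)$. Then*

$$
\mathbb E\sum_{t=1}^n (K_t-s)_+\ \le\ C\gamma^{-3}\,rd\,\Lambda .
$$

*In particular, the expected number of mistakes is at most $2rn+Crd\Lambda$ for $s=2r$, and at most $rn+Cr^4d\Lambda$ for $s=r$.*

*Proof.* See Appendix A.4. ∎

**Proposition 3 (Lower bound).** *Let $r\le\min(n,d)$ and let every mask contain all rows. For every learner, there is a matrix of rank at most $r$ on which it makes at least $(1-\Delta)\,r\max(n,d)$ mistakes in expectation under Assumption 1.*

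*Proof.* See Appendix A.5. ∎

Three consequences are worth stating.

**Exact prediction:** Suppose the entries are integers of magnitude at most $2^b$. Rescale, take $\Delta=2^{-b}/3$, and round. The expected number of entries not predicted exactly is $O\big(rn+rd(b+\log N)\log N\big)$.

**No dependence on the geometry:** The bound involves neither the singular vectors nor the singular values of $M$. It involves no parameter of the observation graph.

**Masks of size $r+1$ suffice:** With $s=r$, all but $\tilde O(r^4d)$ columns incur at most $r$ mistakes, in expectation. This is informative even when each column has only $r+1$ observed entries, which is the sampling regime whose identifiability is studied in [PBN16]. No mask needs to occur twice.

#### 3.2.2 Batch Completion

Let $X$ be $M$ with its columns permuted uniformly at random. Observe each $X_{it}$ independently with probability $\pi_{it}$. The array $\pi$ is fixed, arbitrary and unknown.

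**Corollary 4.** *If $\operatorname{rank}M\le r$, a polynomial-time algorithm outputs $\hat X$ such that*

$$
\sum_{i,t}\pi_{it}\,\mathbb P\big(|\hat X_{it}-X_{it}|>\Delta\big)\ \le\ 2rn+Crd\Lambda .
$$

*The estimate $\hat X_{it}$ does not use the observation at position $(i,t)$.*

*Proof.* See Appendix A.6. ∎

An expected sample size of $(2rn+Crd\Lambda)/\varepsilon$ thus gives error probability at most $\varepsilon$ at a test position drawn proportionally to $\pi$. If $\pi_{it}$ does not depend on $t$, the algorithm can apply the permutation itself.

#### 3.2.3 Completion with Outlying Columns

Earlier guarantees for completion with corrupted columns use incoherence, random sampling and a small fraction of outliers [CXCS16]. Our next result concerns prediction on the uncorrupted columns and needs none of these conditions. The algorithm is not told the rank.

**Theorem 5 (Outliers and unknown rank).** *Let $M\in[-1,1]^{d\times n}$ have any rank, and suppose Assumption 1 holds. Run Algorithm 1 with $\gamma=1$ and $s_\ell=2L_\ell$. For every $r\ge1$ and every subspace $E$ of dimension at most $r$,*

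$$
\mathbb E\sum_{t:\ \operatorname{dist}(x_t,E)\le\sigma}K_t\ \le\ Cr\,\big(n\log N+d\Lambda\big).
$$

*Proof.* See Appendix A.4. ∎

#### 3.2.4 Random Order vs Dependent Masks

The mask may also carry a bounded amount of information about the current column.

**Theorem 6 (Bounded dependence).** *Let $D$ be any distribution on $E\cap[-1,1]^d$, where $E$ is a subspace of dimension at most $r$ and $r\ge1$. In place of Assumption 1, suppose the law $D_t$ of $x_t$ given $\mathcal F_t$ satisfies $\alpha D\le D_t\le\beta D$ for constants $0<\alpha\le1\le\beta$. Put $\kappa=\beta/\alpha$. With $\gamma=1$ and $s_\ell=\lceil4\kappa r\rceil$, Algorithm 1 makes at most $C\kappa r(n+d\Lambda)$ mistakes in expectation.*

*Proof.* See Appendix A.4. ∎

For integer matrices, we can drop all randomness at a cost exponential in the rank. This uses a different algorithm, which learns the entries modulo small primes.

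**Theorem 7 (Adversarial order).** *Let $M$ be an integer matrix of rank at most $r$, with entries of magnitude at most $2^b$, where $b\ge1$. A polynomial-time learner, given $r$ and $b$, predicts any sequence of entries of $M$ exactly, apart from at most $(Cb)^{r+2}N\log N$ mistakes.*

*Proof.* See Appendix A.7. ∎

## 4 Conclusion

We showed that a random alignment of the columns with the pattern is enough for efficient, high-accuracy matrix completion, with a nearly optimal number of mistakes. Both the matrix and the pattern may be worst-case.

Our guarantees concern entries that are queried, or that are sampled like the observations. Recovery of every entry is impossible at this generality. The tolerated noise $\sigma$ is only $(\Delta/N)^{O(1/\gamma)}$. It remains open whether a bound of $N\cdot\mathrm{poly}(r,\log(N/\Delta))$ can be achieved efficiently in fully adversarial order.

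## References

- [BJ14] S. Bhojanapalli, P. Jain. Universal matrix completion. ICML, 2014.
- [CG18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT, 2018.
- [Chr14] P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
- [CM09] O. Cappé, E. Moulines. On-line expectation–maximization algorithm for latent data models. JRSS B, 2009.
- [CR09] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
- [CXCS16] Y. Chen, H. Xu, C. Caramanis, S. Sanghavi. Matrix completion with column manipulation: near-optimal sample-robustness-rank tradeoffs. IEEE Trans. Inf. Theory, 2016.
- [CXY24] Y. Chen, X. Xi, C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
- [DKJ+07] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. ICML, 2007.
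- [FJ10] G. Frahm, U. Jaekel. A generalization of Tyler's M-estimators to the case of incomplete data. Comput. Stat. Data Anal., 2010.
- [GJJV25] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.
- [GN10] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- [Har26] E. Hariri. Optimal matrix completion. arXiv:2611.40571.
- [HKS12] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- [HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
- [HMRW14] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT, 2014.
- [HPP16] M. Herbster, S. Pasteris, M. Pontil. Mistake bounds for binary matrix completion. NeurIPS, 2016.
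- [KLL+23] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS, 2023.
- [KLL+24] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. NeurIPS, 2024.
- [Lit88] R. Little. Robust estimation of the mean and covariance matrix from data with missing values. Applied Statistics, 1988.
- [LMSH23] H. Lee, R. Mazumder, Q. Song, J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
- [Mar76] R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.
- [OT14] E. Ollila, D. Tyler. Regularized M-estimators of scatter matrix. IEEE Trans. Signal Process., 2014.
- [PBN16] D. Pimentel-Alarcón, N. Boston, R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. IEEE J. Sel. Top. Signal Process., 2016.
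- [SS05] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
- [YCT+26] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- [Zha16] T. Zhang. Robust subspace recovery by Tyler's M-estimator. Information and Inference, 2016.

## A Technical Proofs

### A.1 Proof of Lemma 1

Both sides vanish if $x=0$, so assume $q^*>0$. Let $Q=P^\top P$. By Cauchy–Schwarz,

$$
q^2=(x^\top Qx)^2\le (x^\top Q\Sigma^*Qx)\,(x^\top\Sigma^{*-1}x)=(z^\top Sz)\,q^* .
$$

Therefore

$$
w(q)(z^\top Sz-q)\ \ge\ \varphi(q)\frac{q-q^*}{q^*}
= w(q^*)q-\varphi(q^*)+\big(\varphi(q)-\varphi(q^*)\big)\frac{q-q^*}{q^*}.
$$

The last term is nonnegative because $\varphi$ is nondecreasing. This proves the lemma when $\varphi(q)\le2\varphi(q^*)$.

Otherwise $\varphi(q^*)<L/2$, so $\varphi(q^*)=q^*$ and $q\ge\varphi(q)>2q^*$. The last term is then at least $\varphi(q)-\varphi(q^*)$, which suffices. ∎

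### A.2 A General Mistake Bound

Fix deterministic matrices $\Sigma_\ell^*$ with $\lambda\mathbf I\preceq\Sigma^*_\ell\preceq R\,\mathbf I$, a Borel set $\mathcal X\subset\mathbb R^d$, and $\rho\ge1$. In round $t$, write $q_\ell^*=x_t^\top\Sigma_\ell^{*-1}x_t$. Consider the conditions

$$
\mathbb E_t\big[w_\ell(q^*_\ell)\,x_tx_t^\top\big]\succeq\Sigma^*_\ell-2\lambda\mathbf I, \tag{a}
$$

$$
\mathbb E_t\,\varphi_\ell(q^*_\ell)\le(1-\gamma/2)(s_\ell+1), \tag{b}
$$

$$
\mathbb E_t\big[\mathbf 1_{\mathcal X}(x_t)\,\varphi_\ell(q^*_\ell)\big]\le2\rho. \tag{c}
$$

Let $j_t$ be one more than the largest active level with $q_\ell^*>L_\ell$. Set $j_t=1$ if there is no such level. Level $J+1$ is never active, and every active level has $L_\ell\le n$.

**Proposition 8.** *Suppose that, with probability at least $1-N^{-2}$, conditions (a)–(c) hold in every round at every active level. Then*

$$
\mathbb E\sum_t\mathbf 1_{\mathcal X}(x_t)\,(K_t-s_{j_t})_+\le C\gamma^{-3}\rho d\Lambda, \tag{2}
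$$

$$
\mathbb E\sum_t\mathbf 1_{\mathcal X}(x_t)\,K_t\le C\gamma^{-3}\rho d\Lambda+4\rho n\sum_{\ell\le J+1}\frac{s_\ell}{L_\ell}. \tag{3}
$$

*Proof.* **Step 1: One update.** Fix a round and an active level for which (a) and (b) hold, and omit their indices. The final set $I$ depends only on $\Sigma$ and the mask. Thus $I$ and $P$ are $\mathcal F_t$-measurable.

Suppose $m=|I|>s$, so that an update occurs. By §2.1, $\det\Sigma_{II}>\tau^m$. All eigenvalues of $\Sigma_{II}$ are at most $R$. If $k$ of them are below $\nu$, then $(\nu/R)^k>(\tau/R)^m$, and so $k<\gamma m/8$. Let $m'$ be the number of rows of $P$, and let $Q=P^\top P$. We obtain

$$
m'\ge(1-\gamma/8)m,\qquad 2\lambda\operatorname{tr}Q\le\frac{2\lambda m}{\nu}=\frac{\gamma m}{8},\qquad P\Sigma P^\top=\mathbf I_{m'} . \tag{4}
$$

Let $\eta=\gamma/(24L)$, $S=P\Sigma^*P^\top$ and $\Sigma_+=(\Sigma^{-1}-\eta P^\top HP)^{-1}$. We have $\|\eta H\|\le1/24$, and $\Sigma^{1/2}P^\top$ has orthonormal columns. Hence $\Sigma_+\succ0$. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

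$$
\begin{aligned}
\Phi(\Sigma_+)-\Phi(\Sigma)&=-\eta\langle H,S\rangle-\log\det(\mathbf I-\eta H)\\
&\le-\eta\langle H,S-\mathbf I\rangle+\eta^2\|H\|_F^2 .
\end{aligned} \tag{5}
$$

Put $q=\|z\|^2$ and $\xi=(\varphi(q)-2\varphi(q^*))_+$. Lemma 1 gives

$$
\begin{aligned}
\langle H,S-\mathbf I\rangle&=w(q)(z^\top Sz-q)-\operatorname{tr}S+m'\\
&\ge w(q^*)q-\varphi(q^*)+\xi-\operatorname{tr}S+m'.
\end{aligned}
$$

Since $q=x_t^\top Qx_t$, condition (a) implies $\mathbb E_t[w(q^*)q]\ge\operatorname{tr}S-2\lambda\operatorname{tr}Q$. Since $m\ge s+1$, condition (b) implies $\mathbb E_t\varphi(q^*)\le(1-\gamma/2)m$. Combining these with (4),

$$
\mathbb E_t\langle H,S-\mathbf I\rangle\ge\gamma m/4+\mathbb E_t\xi . \tag{6}
$$

For the second-order term, $\|H\|_F^2\le\varphi(q)^2+m\le L(2\varphi(q^*)+\xi)+m$. Hence

$$
\eta\,\mathbb E_t\|H\|_F^2\le\eta\,(3Lm+L\,\mathbb E_t\xi)\le\gamma m/8+\mathbb E_t\xi . \tag{7}
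$$

Lowering eigenvalues to $R$ does not increase $\Phi$. Indeed, an eigenpair $(a,u)$ of $\Sigma_+$ contributes $u^\top\Sigma^*u/a+\log a$. This is nondecreasing for $a\ge R$, because $u^\top\Sigma^*u\le R$. By (5)–(7), the complete update satisfies

$$
\mathbb E_t\,\Phi(\Sigma_{\rm new})\le\Phi(\Sigma)-\frac{\gamma^2m}{192L}. \tag{8}
$$

**Step 2: All updates at one level.** Let $G_t\in\mathcal F_t$ be the event that (a)–(c) hold at all active levels through round $t$. Let $m_{t,\ell}$ be the final size of $I_\ell$ in round $t$. Define the $\mathcal F_t$-measurable variables

$$
a_{t,\ell}=\begin{cases}m_{t,\ell}\,\mathbf 1\{m_{t,\ell}>s_\ell\}&\text{if $\ell$ is active in round $t$},\\ d&\text{otherwise.}\end{cases}
$$

The initial potential at each level is at most

$$
\bar\Phi:=d\log(R/\lambda)\le C'C_0\,\gamma^{-1}d\log(N/\Delta),
$$

where $C'$ is absolute and does not depend on $C_0$.

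Stop the potential of level $\ell$ at the first round in which that level is inactive or $G_t$ fails. By (8), the stopped process is a nonnegative supermartingale. A level that becomes inactive stays inactive, and it is inactive in at most $n_\ell$ rounds. Summing (8) therefore gives, for every $\ell\le J+1$,

$$
\mathbb E\sum_t\mathbf 1_{G_t}\,a_{t,\ell}\le192\gamma^{-2}L_\ell\bar\Phi+dn_\ell\le C\gamma^{-3}L_\ell\,d\log(N/\Delta). \tag{9}
$$

By the maximal inequality for nonnegative supermartingales, each stopped potential exceeds $N^4\bar\Phi$ with probability at most $N^{-4}$. Let $G$ be the event that $G_n$ holds and no stopped potential exceeds this value. Then $\mathbb P(G^c)\le2N^{-2}$. There are at most $nd$ predictions, so $G^c$ contributes at most one mistake in expectation.

**Step 3: Confident predictions.** Work on $G$. Suppose an active level with $q_\ell^*\le L_\ell$ is confident. Its error is $u^\top x_t$ for a vector $u$ with $u^\top\Sigma_\ell u\le\tau$. Cauchy–Schwarz and (1) give

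$$
(u^\top x_t)^2\le q_\ell^*\;u^\top\Sigma^*_\ell u\le2N(N^4\bar\Phi+1)\,\tau\le C''C_0\,(\Delta/N)^{C_0-8}\le\Delta^2 .
$$

Here $C''$ is absolute, and we used $\gamma\ge1/N$. The last inequality holds for a large absolute $C_0$, since $\Delta/N\le1/2$.

Every active level $\ell\ge j_t$ has $q_\ell^*\le L_\ell$. If level $j_t$ is confident at an entry, the highest confident level is at least $j_t$, so the prediction is accurate. Thus $K_t\le m_{t,j_t}$ when $j_t$ is active. When it is inactive, $K_t\le d$. In both cases,

$$
K_t\le s_{j_t}+a_{t,j_t}\qquad\text{on }G. \tag{10}
$$

**Step 4: Combining the levels.** For $\ell\ge2$, the event $j_t=\ell$ requires that level $\ell-1$ be active and that $\varphi_{\ell-1}(q^*_{\ell-1})=L_{\ell-1}$. On $G_t$, condition (c) and Markov's inequality give

$$
\mathbb P\big(x_t\in\mathcal X,\ j_t=\ell\mid\mathcal F_t\big)\le4\rho/L_\ell . \tag{11}
$$

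This also holds for $\ell=1$, since $\rho\ge1$.

As $G\subset G_t$, inequalities (9)–(11) bound the left side of (2) by

$$
1+\sum_{\ell\le J+1}\frac{4\rho}{L_\ell}\;\mathbb E\sum_t\mathbf 1_{G_t}a_{t,\ell}\ \le\ C\gamma^{-3}\rho d\Lambda .
$$

For (3), the term $s_{j_t}$ in (10) adds at most $n\sum_{\ell\le J+1}4\rho s_\ell/L_\ell$, again by (11). ∎

### A.3 Construction of the Reference Matrices

Fix a subspace $E$ of dimension at most $r$, and let $\mathcal X=\{x:\operatorname{dist}(x,E)\le\sigma\}$.

**Lemma 9.** *Let $D$ be any distribution on $[-1,1]^d$, let $L\ge1$, and let $0<a\le1$. There is a matrix $\Sigma^*$ with $\lambda\mathbf I\preceq\Sigma^*\preceq R\,\mathbf I$ such that, with $q^*=x^\top\Sigma^{*-1}x$,*

$$
\Sigma^*=\lambda\mathbf I+a\,\mathbb E_D\big[\mathbf 1_{\mathcal X}\,w(q^*)\,xx^\top\big],
\qquad a\,\mathbb E_D\big[\mathbf 1_{\mathcal X}\,\varphi(q^*)\big]\le r+\gamma/8 .
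$$

*Proof.* The right side of the equation is a continuous function of $\Sigma^*$ on the compact convex set $\{\lambda\mathbf I\preceq\Sigma\preceq R\,\mathbf I\}$. It maps this set into itself, since $\|x\|^2\le d$ and $\lambda\le1$. Brouwer's theorem gives a fixed point.

Let $\Gamma=\Sigma^*-\lambda\mathbf I$ have eigenvalues $g_1\ge\dots\ge g_d\ge0$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. By Ky Fan's principle, $\sum_{i>r}g_i\le\operatorname{tr}(\Pi\Gamma)\le\sigma^2$. Therefore

$$
a\,\mathbb E_D[\mathbf 1_{\mathcal X}\varphi(q^*)]=\operatorname{tr}(\Sigma^{*-1}\Gamma)=\sum_i\frac{g_i}{g_i+\lambda}\le r+\frac{\sigma^2}{\lambda}=r+\frac\gamma8 .\qquad∎
$$

**Lemma 10.** *Under Assumption 1, there are deterministic matrices $\Sigma_\ell^*$ between $\lambda\mathbf I$ and $R\,\mathbf I$ with the following property. With probability at least $1-N^{-2}$, in every round and at every active level, condition (a) holds and*

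$$
\mathbb E_t\big[\mathbf 1_{\mathcal X}(x_t)\,\varphi_\ell(q_\ell^*)\big]\le(1+\gamma/2)\,r. \tag{12}
$$

*Proof.* We use the matrix Bernstein inequality without replacement [GN10]. Consider a finite family of symmetric $k\times k$ matrices with mean zero, norms at most $c$, and mean square of norm at most $v$. For $0<u\le2hv/c$, the sum of $h$ members drawn without replacement has norm above $u$ with probability at most $2k\exp(-u^2/(4hv))$.

Suppose a family satisfies $0\preceq Y\preceq L\mathbf I$ and has mean $\bar Y\preceq2\mathbf I$. Apply the inequality to $Y-\bar Y$ with $c=L$ and $v=2L$. For $0<\epsilon\le1$, the average $\bar Y_h$ over a uniform $h$-subset satisfies

$$
\mathbb P\big(\|\bar Y_h-\bar Y\|>\epsilon\big)\le2k\exp\big(-h\epsilon^2/(8L)\big). \tag{13}
$$

Now put $\epsilon=\gamma/8$. At each level, apply Lemma 9 with $a=1-\epsilon$ and with $D$ uniform on the columns of $M$. Omitting the level index, associate with each column $x$ the quantities

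$$
Y=\mathbf 1_{\mathcal X}\,w(q^*)\,\Sigma^{*-1/2}xx^\top\Sigma^{*-1/2},\qquad y=\mathbf 1_{\mathcal X}\,\varphi(q^*)/r .
$$

We have $0\preceq Y\preceq L\mathbf I$ and $0\le y\le L$. Their means satisfy $\bar Y\preceq\mathbf I/(1-\epsilon)\preceq2\mathbf I$ and $\bar y\le(1+\epsilon)/(1-\epsilon)\le1+3\epsilon\le2$.

The columns remaining in round $t$ form a uniform subset of size $n-t+1$. At an active level this size is at least $n_\ell$. Apply (13) to $Y$ and to $y$, and take a union bound over rounds and levels. For large $C_1$, with probability at least $1-N^{-2}$, all these averages are within $\epsilon$ of their means.

On this event, $\mathbb E_t\,y\le1+4\epsilon$, which is (12). Writing $\Gamma=\Sigma^*-\lambda\mathbf I$, we also have

$$
\mathbb E_t\big[w(q^*)x_tx_t^\top\big]\succeq\frac{\Gamma}{1-\epsilon}-\epsilon\Sigma^*\succeq\Gamma-\epsilon\lambda\mathbf I\succeq\Sigma^*-2\lambda\mathbf I .
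$$

This is (a). ∎

### A.4 Proofs of Theorems 2, 5 and 6

**Theorem 2.** The choice of $\gamma$ is admissible because $\gamma\ge1/(r+1)\ge1/N$. Every column lies in $\mathcal X$. Lemma 10 gives (a), and (12) gives (c) with $\rho=r$. It also gives (b), because

$$
(1+\gamma/2)\,r=(1+\gamma/2)(1-\gamma)(s+1)\le(1-\gamma/2)(s+1).
$$

The first claim is now (2). For the other two, use $K_t\le s+(K_t-s)_+$. We have $\gamma>1/2$ when $s=2r$, and $\gamma=1/(r+1)$ when $s=r$. ∎

**Theorem 5.** Lemma 10 gives (a) and (c) with $\rho=r$. Condition (b) holds for all data, since $\varphi_\ell\le L_\ell\le(s_\ell+1)/2$. By (3), the expected number of mistakes on columns in $\mathcal X$ is at most $Crd\Lambda+8rn(J+1)$. ∎

**Theorem 6.** At each level, apply Lemma 9 to $D$ with $a=\alpha$. Since $D_t\ge\alpha D$, the left side of (a) is at least $\Sigma^*_\ell-\lambda\mathbf I$ in the semidefinite order. Since $D_t\le\beta D$, the columns lie in $\mathcal X$ almost surely, and

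$$
\mathbb E_t\varphi_\ell(q_\ell^*)\le\kappa(r+1/8)\le2\kappa r .
$$

This gives (b), and it gives (c) with $\rho=\kappa r$. Apply (2) and add $n\lceil4\kappa r\rceil$. ∎

### A.5 Proof of Proposition 3

If $n\ge d$, fill $r$ rows with independent uniform values in $[-1,1]$. Otherwise, fill $r$ columns in this way. Set all other entries to zero, so that the rank is at most $r$.

Given the column order, each of the $r\max(n,d)$ random entries is independent of everything shown before it. Any prediction is therefore within $\Delta$ of it with probability at most $\Delta$. The bound holds on average over the matrix, and hence for some matrix. ∎

### A.6 Proof of Corollary 4

Order the positions by column, and within each column by row. Run Algorithm 1 on the observed positions with the parameters of Theorem 2 and $s=2r$. The masks are independent of the permutation, so Assumption 1 holds.

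For every position $(i,t)$, let $\hat X_{it}$ be the prediction the algorithm would make there after processing the earlier observed positions. The pair $(\hat X_{it},X_{it})$ is independent of whether $(i,t)$ is observed. Thus

$$
\sum_{i,t}\pi_{it}\,\mathbb P\big(|\hat X_{it}-X_{it}|>\Delta\big)=\mathbb E\sum_tK_t ,
$$

and Theorem 2 bounds the right side. ∎

### A.7 Proof of Theorem 7

We use the following result of [HPP16]. Let $Y$ be a $d\times n$ sign matrix, and suppose there are unit vectors $u_i,v_j$ with $Y_{ij}\langle u_i,v_j\rangle\ge\theta>0$ for all $i,j$. Given $\theta$, a polynomial-time learner makes at most $C\theta^{-2}N\log N$ mistakes on any sequence of entries of $Y$.

If $Y$ has at most $k$ distinct rows, we may take $\theta=k^{-1/2}$. Indeed, let $u_i$ be the standard basis vector indicating the type of row $i$. Let $v_j$ be the normalized vector of the signs that these types have in column $j$.

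By Chebyshev's estimate, there is $B\le Cb$ such that the product of the primes $p\le B$ exceeds $2^{b+1}$. Every $(r+1)\times(r+1)$ minor of $M$ vanishes, so $M$ has rank at most $r$ over $\mathbb F_p$. It therefore has at most $p^r$ distinct rows modulo $p$.

For each prime $p\le B$ and each residue $c$, run the cited learner on the sign matrix that indicates whether $M_{ij}\equiv c\pmod p$. Whenever all these learners are correct, the Chinese remainder theorem identifies $M_{ij}$ in $[-2^b,2^b]$. If their answers do not specify such an integer, predict zero. The total number of mistakes is at most

$$
\sum_{p\le B}p\cdot Cp^rN\log N\le(Cb)^{r+2}N\log N .\qquad∎
$$
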